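\documentclass[leqno,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ass}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\ind}{\mathbf 1}

\title{\Large\bf Equilibrium with insider's information on the default barrier\\ and short-selling constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study short-selling constraints for a risk-neutral insider who knows the default barrier of a counterparty and whose orders move the price, as in the continuous-time model of Kyle and Back. The barrier takes two values, it is independent of a Brownian public filtration, and the lower value is bad news for the asset. The default intensity may be stochastic. We construct an equilibrium under a short-selling ban, and under any fee on short sales equal to a multiple $k$ of the gap between the two valuations. For $k<1$, the insider with bad news sells exactly when the market probability of bad news is at most the root $r\in[0,1]$ of $3r=(1-k)(2+r^3)$. Under the ban, this is the only equilibrium with positive price impact and pure, absolutely continuous strategies, even when prices may depend on the whole history. The ban removes almost all of the expected gain when bad news is very unlikely, but less than $12\%$ of it at even odds. Finally, we consider a bond whose default time has a continuous density and is known to the insider. Under the stronger rule that she never sells, we construct an equilibrium in which the default is totally inaccessible and the price jumps.
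\end{abstract}

\section{Introduction}

How much an insider gains from her information, and how much of this gain a regulator can remove, is a classical question in mathematical finance. Hillairet and Jiao \cite{HJ} have studied it in the context of credit risk. In their model a counterparty defaults when a public process reaches a random barrier $L$, the insider knows $L$ from the start, and the risky asset drops at the default time. They show that her expected wealth is unbounded unless short sales are limited. The price in \cite{HJ} is exogenous, so it reacts neither to her orders nor to the regulation. But market makers who know that the insider cannot sell short will read the order flow differently. The effect of the constraint therefore has to be measured in equilibrium, and this is the purpose of the present paper.

The natural framework is that of Kyle \cite{Kyle} and Back \cite{Back}. It has been applied to a Bernoulli payoff by Back and Baruch \cite{BB}, and to default risk by Campi and \c Cetin \cite{CC} and Campi et al.\ \cite{CCD}. In these works the insider is unconstrained. Short-selling constraints have been analysed by Diamond and Verrecchia \cite{DV}, for traders who come to the market only once, and by Lenkey \cite{Lenkey}. Carr\'e et al.\ \cite{CCG} treat general penalties in one period. In continuous time, the closest results are the following. Choi et al.\ \cite{CKL} construct a linear equilibrium when the terminal position must equal a Gaussian target. \c Cetin \cite{Cetin} and Acciaio and \c Cetin \cite{AC} consider quadratic costs on the trading rate. Qiao and Zhang \cite{QZ} allow general costs and constraints on the rate, and prove existence and uniqueness for a short horizon and bounded rates. We are not aware of an earlier construction of a continuous-time Kyle--Back equilibrium in which the position must stay nonnegative, or in which short sales bear a proportional fee.

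There are two difficulties. The usual constructions make the order flow a Brownian motion for the market, and this is impossible under a ban (Proposition \ref{visible}). Moreover, an insider with bad news is not simply excluded from the market: she may buy in order to resell, and the price must make all such manipulations unprofitable.

Our main results concern a barrier with two values, independent of the public information. The hazard process is general, so the insider knows the barrier but need not know the default time. Theorem \ref{existence} gives an equilibrium under the ban and under every proportional fee. The price comes from a planar differential system, and the region where short sales take place is given by a cubic equation. Theorem \ref{uniqueness} shows that, under the ban, there is no other equilibrium in pure, absolutely continuous strategies with positive price impact. It assumes no Markov structure and no smallness of the horizon. Both theorems cover the classical Kyle--Back model with a Bernoulli payoff.

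In Theorem \ref{diffuse} we allow a barrier with a continuum of values, at the price of a deterministic hazard process and a prohibition of all sales. In the equilibrium that we construct, the default remains a surprise and the price jumps, as is assumed in \cite{HJ}. By contrast, the unconstrained insider of \cite{CC} makes the default predictable.

The ban is the case $\delta=0$ of the short-selling limit in \cite{HJ}. We pass from the ban to the free market through a fee, and we do not solve the problem with a limit $\delta>0$. Uniqueness is proved only for the ban and for prohibitive fees. The weak formulation that we use follows \cite{QZ}, and the market depth equation comes from Collin-Dufresne and Fos \cite{CF} and Ekren et al.\ \cite{EMZ}.

Section 2 describes the default model and the information of the agents. Section 3 states the equilibrium problem and gives preliminary estimates. Section 4 contains the three theorems. In Section 5 we compare prices and gains under the different regulations.

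\section{Default model and information}

We fix a horizon $T$ and a probability space $(\Omega^0,\mathfrak A,\PP)$ with an augmented Brownian filtration $\mathbb F=(\F_t)$, which represents the public news.

\medskip\noindent$\bullet$ {\it The default and the asset}

Let $\Lambda$ be a continuous nondecreasing $\mathbb F$-adapted process with $\Lambda_0=0$, for instance $\Lambda_t=\int_0^t\lambda_sds$. As in \cite{HJ}, the default time is $\tau=\inf\{t:\Lambda_t\ge L\}$. The next assumption holds everywhere except in Section \ref{sec:diffuse}.

\begin{Ass}\label{ass}
The barrier $L$ is independent of $\F_T$ and takes two values $0<l_0<l_1\le\infty$, with $p=\PP(L=l_1)\in(0,1)$. If $L=l_i$, the asset pays $V^i$ at time $T$. The variables $V^0,V^1$ are integrable and $\F_T$-measurable, $V^1\ge V^0$, and $\PP(V^1>V^0)>0$.
\end{Ass}

Write $\tau_i=\inf\{t:\Lambda_t\ge l_i\}$. An asset which loses a fraction $\gamma$ at the default corresponds to $V^i=X(1-\gamma\ind_{\tau_i\le T})$ with $X\ge0$. The classical Bernoulli model is $\Lambda=0$, $V^i=i$. We set
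\[
v^i_t=\E_\PP[V^i\,|\,\F_t],\qquad w_t=v_t^1-v_t^0,\qquad \rho=\tau_0\wedge T\wedge\inf\{t:w_t=0\}.
\]

\noindent$\bullet$ {\it Information of the agents}

Market makers observe $\mathbb F$, the default and the total order flow. The insider also knows $L$, and we say that she is of type $i$ if $L=l_i$. At time $\tau_0$ the barrier becomes public, since the default either occurs or does not. Once the nonnegative martingale $w$ vanishes, the barrier no longer affects the payoff. So the game ends at $\rho$, when a share is worth $v^i_\rho$. Prices and strategies are considered on $[0,\rho)$.

\section{Insider's equilibrium problem}

\subsection{Trading strategies and gains}

Let $\Omega=\Omega^0\times C([0,T])$, and extend $\PP$ by taking its product with the Wiener measure. The coordinate process $Y$ is the order flow, and $\mathbb H=(\cH_t)$ is the augmented filtration generated by $\mathbb F$ and $Y$. We shall work under
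\[
d\Q=\frac{w_T}{w_0}\,d\PP ,
\]
and $\E$ denotes expectation under $\Q$. The two measures are equivalent on $\cH_t\cap\{t<\rho\}$. Under $\Q$ all martingales are continuous, $Y$ is a Brownian motion independent of $\F_T$, and $\rho=\tau_0\wedge T$.

A \emph{strategy} is an $\mathbb H$-predictable trading rate $a$, locally square integrable on $[0,\rho)$, such that conditionally on $\F_T$ the process
\[
\cE^a_t=\exp\Big(\int_0^ta_sdY_s-\frac12\int_0^ta_s^2ds\Big)
\]
is a martingale on $[0,\rho)$. The position is $\theta_t=\int_0^ta_sds$. Up to any $\mathbb F$-stopping time smaller than $\rho$, the density $\cE^a$ defines a probability $\Q^a$. Under it the public news keep their law, and the noise traders' demand $B=Y-\theta$ is a Brownian motion. We write $\E^a$ for its expectation, and $\E^a\int_0^\rho X_tdt$ means $\E\int_0^\rho\cE^a_tX_tdt$. A strategy is \emph{admissible} if $\E^a\int_0^\rho|a_t|dt<\infty$.

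A \emph{pricing rule} is an $\mathbb H$-predictable process $\pi$ with values in $[0,1]$, and the price is $S_t=v_t^0+w_t\pi_t$. It may depend on the whole past of the news and of the order flow.

The regulator chooses $k\in[0,\infty]$ and charges $kw_t$ for each share sold short at time $t$. Equivalently, he collects $k(V^1-V^0)$ at maturity. The expected gain of type $i$ is
\[
\E_\PP\int_0^\rho\cE^a_t\big[(v^i_t-S_t)a_t-kw_ta_t^-\ind_{\theta_t\le0}\big]dt=w_0\,\cG_i(a,\pi),
\]
where
\begin{equation}\label{gain}
\cG_i(a,\pi)=\E^a\int_0^\rho\big[(i-\pi_t)a_t-ka_t^-\ind_{\theta_t\le0}\big]dt .
\end{equation}
Since $a=0$ a.e.\ on $\{\theta=0\}$, a strategy with $\theta\ge0$ pays no fee. With the convention $\infty\cdot0=0$, the case $k=\infty$ is therefore the \emph{ban} $\theta\ge0$. Selling shares that were bought earlier is always allowed and free.

\subsection{The equilibrium problem}

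\begin{Def}
An \emph{equilibrium} consists of a pricing rule $\pi$ and two admissible strategies $a^0,a^1$ such that $a^i$ maximizes $\cG_i(\cdot,\pi)$ over all admissible strategies, and $\pi$ is the market's conditional probability of $\{L=l_1\}$, that is,
\begin{equation}\label{bayes}
\pi=\frac{p\,\cE^{a^1}}{p\,\cE^{a^1}+(1-p)\cE^{a^0}} .
\end{equation}
\end{Def}

The denominator in \eqref{bayes} equals $\cE^{\bar a}$, where $\bar a=\pi a^1+(1-\pi)a^0$ is the rate expected by the market. By It\^o's formula,
\begin{equation}\label{filter}
d\pi_t=\sigma_t(dY_t-\bar a_tdt),\qquad \sigma=\pi(1-\pi)(a^1-a^0).
\end{equation}
The equilibrium has \emph{positive price impact} if $\sigma>0$ a.e. This is the path-dependent form of the requirement in \cite{Back} that the price increase strictly with the demand.

The public news will enter the equilibrium only through the following process. Its equation is the one studied in \cite{CF,EMZ}, and we give a short proof for our random horizon.

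\begin{Lem}\label{clock}
There is a continuous $\mathbb F$-adapted process $G$, positive on $[0,\rho)$ and zero at $\rho$, and an $\mathbb F$-martingale $M$ under $\Q$, such that
\begin{equation}\label{G}
dG_t=-\frac{dt}{2G_t}+dM_t\quad\text{on }[0,\rho),\qquad G_t^2\le\E[(\rho-t)^+\,|\,\F_t].
\end{equation}
\end{Lem}

\begin{proof}
For $\varepsilon>0$, Picard iteration gives a bounded continuous solution $G^\varepsilon\ge\varepsilon$ of the Lipschitz equation
\[
G^\varepsilon_t=\E\Big[\varepsilon+\int_{t\wedge\rho}^\rho\frac{ds}{2(G^\varepsilon_s\vee\varepsilon)}\,\Big|\,\F_t\Big].
\]
The difference of two such processes solves a linear equation, so that
\[
G^\varepsilon_t-G^{\varepsilon'}_t=(\varepsilon-\varepsilon')\,\E\Big[\exp\Big(-\int_{t\wedge\rho}^\rho\frac{ds}{2G^\varepsilon_sG^{\varepsilon'}_s}\Big)\Big|\,\F_t\Big].
\]
Hence $G^\varepsilon$ decreases uniformly to a continuous process $G$, and by monotone convergence $G_t=\E[\int_{t\wedge\rho}^\rho(2G_s)^{-1}ds\,|\,\F_t]$. The process $(G_t^\varepsilon)^2+t\wedge\rho$ is a bounded submartingale, which gives the bound in \eqref{G}. In particular $G\le\sqrt T$. Thus $2\sqrt T\,G_\vartheta\ge\E[(\rho-\vartheta)^+|\F_\vartheta]$ for every $\mathbb F$-stopping time $\vartheta$, and the first zero of $G$ is $\rho$.
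\end{proof}

When $\rho=T$ one has $G_t=\sqrt{T-t}$. For $n>1/G_0$ we put $\rho_n=\inf\{t:G_t\le1/n\}$. These times increase to $\rho$, and $G_{\rho_n}=1/n$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $I=\varphi\circ\Phi^{-1}$. We recall that $II''=-1$, that $I(u)\le\sqrt{u(1-u)}$, and that $I(u)\sim u\sqrt{2\log(1/u)}$ as $u\to0$. The next estimate is a version of the bound of Mertens and Zamir \cite{MZ} on the variation of a martingale.

\begin{Lem}\label{bound}
If $\pi$ is given by \eqref{bayes}, then $\E^{\bar a}\big[\int_t^\rho|\sigma_s|ds\,\big|\,\cH_t\big]\le G_tI(\pi_t)$ on $\{t<\rho\}$.
\end{Lem}

\begin{proof}
Under $\Q^{\bar a}$, the drift of the nonnegative process $GI(\pi)$ is
\[
-\frac{I(\pi)}{2G}-\frac{G\sigma^2}{2I(\pi)}\le-|\sigma| .
\]
Hence $GI(\pi)+\int|\sigma|ds$ is a supermartingale on each $[0,\rho_n]$. Let $n\to\infty$.
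\end{proof}

\subsection{The necessity of visible trading under a ban}

In the unconstrained models quoted above the insider is inconspicuous, which means that $\bar a=0$. This property cannot serve as our starting point.

\begin{Pro}\label{visible}
If $k=\infty$, no equilibrium satisfies $\bar a=0$.
\end{Pro}

\begin{proof}
Both equilibrium positions are nonnegative, and
\[
p\,\E^{a^1}[\theta^1_{t\wedge\rho_n}]+(1-p)\,\E^{a^0}[\theta^0_{t\wedge\rho_n}]=\E^{\bar a}\int_0^{t\wedge\rho_n}\bar a_sds .
\]
If $\bar a=0$, both positions vanish and $\pi\equiv p$. Type $1$ then obtains an arbitrarily large gain by buying at a large constant rate.
\end{proof}

\section{Solving the equilibrium problem}

We look for a belief $\pi_t=H(\xi_t)$, where one share moves the state $\xi$ by $1/G_t$, and for values of the form $G_tZ(\xi_t)$ and $G_tU(\xi_t)$ for types $1$ and $0$. We construct these functions first and then verify optimality. The letter $C$ denotes constants which may change from line to line.

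\subsection{The pricing function}

In this subsection $k\in[0,1]$. The function $3r/(2+r^3)$ increases from $0$ to $1$ on $[0,1]$, so there is a unique $r_k\in[0,1]$ with
\begin{equation}\label{cubic}
3r_k=(1-k)(2+r_k^3).
\end{equation}
Let $h=\varphi/(1-\Phi)$. It is classical that $h'(x)=h(x)(h(x)-x)\in(0,1)$.

\begin{Lem}\label{ode}
There exist positive, locally Lipschitz functions $f,q$ on $\R$ with the following properties. The function $r(x)=\exp(-\int_{-\infty}^xf)$ decreases from $1$ to $0$. With $H=1-r$ and $\chi=\ind_{r>r_k}$, one has, wherever $r\ne r_k$,
\begin{equation}\label{system}
f'=f(q-2\chi f),\qquad q'=fq-1 .
\end{equation}
As $x\to-\infty$,
\begin{equation}\label{tail}
q(x)\sim|x|,\qquad f(x)/H(x)\sim|x|,\qquad \log H(x)\sim-x^2/2 .
\end{equation}
If $k<1$, then $f(x)=h(x)$ and $q(x)=h(x)-x$ on $\{\chi=0\}$. If $k=1$, then $f<1/\sqrt2$ and $q>\sqrt2$ on $\R$, and $(f,q)\to(1/\sqrt2,\sqrt2)$ at $+\infty$.
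\end{Lem}

\begin{proof}
For $k=0$ take $f=h$ and $q=h-x$, so that $H=\Phi$. For $k>0$, consider the system \eqref{system} with $\chi=1$, run backwards:
\begin{equation}\label{back}
\dot f=f(2f-q),\qquad \dot q=1-fq .
\end{equation}
It has the rest point $e=(1/\sqrt2,\sqrt2)$. The direction of the field on the boundaries shows that the positive quadrant and its subsets
\[
D_-=\{f<1/\sqrt2,\ q>\sqrt2\},\qquad D_+=\{f>1/\sqrt2,\ q<\sqrt2\}
\]
are positively invariant. In $D_-$ the function $f$ decreases at least exponentially, while $\dot q\le1$. So an orbit which enters $D_-$ is global and satisfies $fq\to0$, $q(t)\sim t$ and $\log f(t)\sim-t^2/2$. In the variable $x=-t$ we get $f'/f\sim|x|$, hence $H\sim\int_{-\infty}^xf\sim f/|x|$. Thus such an orbit gives \eqref{tail}.

\emph{The case $k=1$.} The linearization of \eqref{back} at $e$ has eigenvalues $(1\pm\sqrt{17})/(2\sqrt2)$. The positive one has the eigenvector $(-1,(\sqrt{17}-3)/2)$, which points into $D_-$. One branch of the unstable manifold therefore lies in $D_-$. Read in the variable $x=-t$, this branch has all the required properties.

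\emph{The case $0<k<1$.} Let $(f_y,q_y)$ solve \eqref{back} from the point $(h(y),h(y)-y)$. In the variables $(f,-q)$ the off-diagonal derivatives of the field are positive, so the flow preserves the componentwise order (Kamke's theorem, see \cite[Chapter 3]{Smith}). Hence $f_y$ increases and $q_y$ decreases with $y$. The set of $y$ whose orbit enters $D_-$ is open and contains all very negative $y$. It does not contain $0$, whose orbit starts in $D_+$. By monotonicity it is a half-line $(-\infty,y_c)$ with $y_c\le0$.

The orbit of $y_c$ does not enter $D_-$. It does not enter $D_+$ either, since nearby orbits would then do the same. The complement of $D_-\cup D_+$ consists of the box $\{f\le1/\sqrt2,\ q\le\sqrt2\}$ and of a quadrant on which $fq\ge1$, and these two sets meet only at $e$. The orbit starts with $fq=h'(y_c)<1$, so it stays in the box for all times. Consequently
\[
\sqrt2\ge q_{y_c}(t)\ge t-\sqrt2\int_0^tf_{y_c},\qquad\text{and so}\qquad\int_0^\infty f_{y_c}=\infty .
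\]
On $(-\infty,y_c)$ the function $y\mapsto\int_0^\infty f_y$ is finite. By monotonicity and dominated convergence, it is continuous and tends to $0$ at $-\infty$. By Fatou's lemma it tends to $\infty$ at $y_c$. Choose $y$ for which it equals $-\log r_k$. Define $(f,q)(x)=(f_y,q_y)(y-x)$ for $x<y$, and $(f,q)(x)=(h(x),h(x)-x)$ for $x\ge y$. Then $r(y)=r_k$ and all the assertions hold.
\end{proof}

We fix such a pair $(f,q)$ and define
\[
b=\frac{f-q}2,\qquad \cA u=\frac12u''+bu'-\frac12u,\qquad Z=rq,\qquad U(x)=\int_{-\infty}^x\nu(r(y))\,dy,
\]
where
\[
\nu(r)=1-k-r\quad\text{if }r\le r_k,\qquad \nu(r)=\frac{r_k^3}{2+r_k^3}\,\big(r^{-2}-r\big)\quad\text{if }r>r_k .
\]
Equation \eqref{cubic} says that $\nu$ is continuous at $r_k$. When $0<k<1$, both one-sided derivatives there equal $-1$. In all cases $\nu$ is convex and $C^1$ on $(0,1]$, with $-1\le\nu'\le0$ and $\nu(1)=0$. For $k=1$ we have $U=0$. By \eqref{system},
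\begin{equation}\label{bprime}
b'=\tfrac12-\chi f^2 .
\end{equation}
Since $f$ is bounded on $\{\chi=1\}$, the function $b$ is Lipschitz.

\begin{Lem}\label{values}
The functions $Z$ and $U$ are nonnegative, of class $C^2$, and satisfy
\[
\cA Z=\cA U=0,\qquad Z'=-r,\qquad H-k\le U'\le H,
\]
with $U'=H-k$ on $\{\chi=0\}$. The function $K=Z-U$ is decreasing and convex, and $HZ+rU$ is bounded.
\end{Lem}

\begin{proof}
From \eqref{system}, $Z'=-rfq+r(fq-1)=-r$. Hence $2\cA Z=rf-(f-q)r-rq=0$. The properties of $\nu$ give $(1-k-r)^+\le\nu(r)\le1-r$. This shows that $U$ is finite and gives the bounds on $U'$.

Differentiating $\cA Z=0$ and using \eqref{bprime}, we obtain $\frac12r''+br'=\chi f^2r$. It follows that, for $r\neq r_k$,
\[
(\cA U)'=f^2\Big[\tfrac12r^2\nu''(r)+\chi\big(r\nu'(r)-\nu(r)\big)\Big].
\]
If $\chi=0$, the bracket vanishes because $\nu$ is affine. If $\chi=1$, it vanishes for each of the functions $r$ and $r^{-2}$. So the continuous function $\cA U$ is constant, and by \eqref{tail} it tends to $0$ at $-\infty$.

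Next, $K'=-r-\nu(r)<0$ and $K''=rf(1+\nu'(r))\ge0$. Finally, $Z$ and $U$ grow at most linearly. At $-\infty$, both $H$ and $U$ have Gaussian decay. At $+\infty$, $Z\to0$, and either $U=0$ or $r$ is a multiple of $1-\Phi$. Hence $HZ+rU$ is bounded.
\end{proof}

\subsection{The equilibrium under a fee or a ban}

For $k>1$, including $k=\infty$, we use the functions constructed for $k=1$ and put $r_k=0$. Let $\xi$ be the unique solution on $[0,\rho)$ of
\begin{equation}\label{xi}
d\xi_t=\frac{dY_t}{G_t}+\frac{b(\xi_t)}{G_t^2}\,dt,\qquad H(\xi_0)=p .
\end{equation}

\begin{Thm}\label{existence}
Under Assumption \ref{ass}, for every $k\in[0,\infty]$, the processes
\[
\pi_t=H(\xi_t),\qquad a^i_t=\frac{\alpha_i(\xi_t)}{G_t},\qquad\text{where}\quad\alpha_0=-(1-\chi)f,\quad \alpha_1=\alpha_0+\frac fH,
\]
form an equilibrium with positive price impact. Type $1$ always buys, and her expected gain is $w_0G_0Z(\xi_0)$. Type $0$ sells short when $1-\pi_t\le r_k$ and does not trade otherwise, and her expected gain is $w_0G_0U(\xi_0)$. For $k\ge1$ she never trades.
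\end{Thm}

\begin{proof}
Clearly $\alpha_1>0\ge\alpha_0$. It suffices to treat $k\le1$. Indeed, raising $k$ above $1$ does not increase the gain of any strategy, and the strategies proposed for $k=1$ pay no fee.

\emph{Step 1: Bayes' formula and admissibility.} Conditionally on $\F_T$, the process $\int G^{-1}dY$ is a Brownian motion in the clock $\int G^{-2}dt$. The functions $b$ and $\alpha_i$ have at most linear growth, by Lemma \ref{ode}. By Gronwall's lemma, $\alpha_i(\xi)$ has linear growth in the running maximum of the absolute value of this Brownian motion. Bene\v s' criterion \cite[Corollary 3.5.16]{KS} then shows that $a^0$ and $a^1$ are strategies.

Put $\ell=\log(H/r)$. Then $\ell'=f/H=\alpha_1-\alpha_0$ and, by \eqref{system},
\[
\frac12\ell''+b\ell'=\frac f{2H}\Big(2(1-\chi)f-\frac fH\Big)=-\frac12(\alpha_1^2-\alpha_0^2).
\]
Therefore $d\ell(\xi)=d\log(\cE^{a^1}/\cE^{a^0})$, which is \eqref{bayes}. The function $H\alpha_1+r|\alpha_0|=\chi f+2(1-\chi)rf$ is bounded. So \eqref{bayes} gives
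\[
p\,\E^{a^1}\!\int_0^\rho|a^1_t|dt+(1-p)\,\E^{a^0}\!\int_0^\rho|a^0_t|dt\le C\,\E\int_0^\rho\frac{dt}{G_t}=2CG_0 ,
\]
and both strategies are admissible.

\emph{Step 2: an upper bound for type $1$.} Let $a$ be any admissible strategy, with position $\theta$. Since $M$ and $Y$ are orthogonal and $\cA Z=0$, the nonnegative process $J^1=GZ(\xi)$ satisfies
\begin{equation}\label{J1}
dJ^1_t=-(1-\pi_t)\,dY_t+Z(\xi_t)\,dM_t .
\end{equation}
Under $\Q^a$, the process $J^1+\int(1-\pi)a\,dt$ is a local martingale on $[0,\rho_n]$. It is bounded below by the integrable variable $-\int_0^{\rho_n}|a|dt$, so it is a supermartingale. Letting $n\to\infty$ gives $\cG_1(a,\pi)\le G_0Z(\xi_0)$.

\emph{Step 3: an upper bound for type $0$.} Here the shares that she holds must be taken into account. Let $\eta=\xi-\theta^+/G$ be the state that would result from selling them at once, and put
\[
J^0=G\Big(U(\eta)+\int_\eta^\xi H\Big)=J^1+\theta^+-GK(\eta)\ \ge0 .
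\]
We have $d\theta^+=a\ind_{\theta>0}dt$. Apply It\^o's formula to $(g,x,y)\mapsto gK(x-y/g)$ along $(G,\xi,\theta^+)$. Under $\Q^a$, the finite variation part of $GK(\eta)$ has differential
\[
K'(\xi)\,a\ind_{\theta\le0}\,dt+\frac1G\Big[\frac{K''(\eta)-K(\eta)}2+K'(\eta)\Big(b(\xi)-\frac{\xi-\eta}2\Big)\Big]dt+\frac{(\theta^+)^2K''(\eta)}{2G^3}\,d\langle M\rangle .
\]
The last term is nonnegative because $K$ is convex. By $\cA K(\eta)=0$ and \eqref{bprime}, the bracket equals
\begin{equation}\label{manip}
K'(\eta)\Big(b(\xi)-b(\eta)-\frac{\xi-\eta}2\Big)=-K'(\eta)\int_\eta^\xi\chi f^2\ \ge0 .
\end{equation}
Combine this with \eqref{J1}. The finite variation part of $J^0+\int(-\pi a-ka^-\ind_{\theta\le0})dt$ has a differential which is at most
\begin{equation}\label{ham}
\ind_{\theta\le0}\big[(U'-H)(\xi)\,a-ka^-\big]dt .
\end{equation}
This is nonpositive, since $-k\le U'-H\le0$. As in Step 2, we conclude that $\cG_0(a,\pi)\le G_0U(\xi_0)$.

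\emph{Step 4: the bounds are attained.} The strategy $a^1$ pays no fee. For $a=a^0$ we have $\theta\le0$ and $\eta=\xi$. Moreover \eqref{ham} vanishes, because $a^0\ne0$ only where $U'=H-k$. So, for each $i$, the sum of $J^i$ and the accumulated gain is a local martingale under $\Q^{a^i}$. On $[0,\rho_n]$ the coefficients of $\xi$ under this measure have linear growth, and $\sup_{t\le\rho_n}|\xi_t|$ is integrable. The local martingale is thus dominated by an integrable variable, and the expected gain up to $\rho_n$ equals $J_0^i-\E^{a^i}[J^i_{\rho_n}]$. Finally, by \eqref{bayes} and Lemma \ref{values},
\[
p\,\E^{a^1}[J^1_{\rho_n}]+(1-p)\,\E^{a^0}[J^0_{\rho_n}]=\frac1n\,\E^{\bar a}\big[(HZ+rU)(\xi_{\rho_n})\big]\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{Rem}
Inequality \eqref{manip} explains why manipulation fails. In the region where type $0$ does not sell, the effect of a purchase on the state decays faster than in the free market. Reselling the shares therefore leaves the price lower than it would have been without the round trip.
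\end{Rem}

\subsection{Uniqueness under the ban}

\begin{Thm}\label{uniqueness}
Under Assumption \ref{ass}, let $k\in[1,\infty]$. Every equilibrium with positive price impact coincides a.e.\ with the equilibrium of Theorem \ref{existence}.
\end{Thm}

\begin{proof}
Let $(\pi,a^0,a^1)$ be such an equilibrium. The functions $f,q,r,H,Z,b$ are those of the case $k=1$. We compare the continuation gain of type $1$ with the value given by Theorem \ref{existence}, under two different changes of probability.

\emph{Step 1: type $0$ does not trade.} Write $a=a^0$, with position $\theta$. By \eqref{filter}, $d\pi=\sigma dB-\sigma^2(1-\pi)^{-1}dt$ under $\Q^a$. Hence
\[
\pi\theta^+-\int\pi a\ind_{\theta>0}\,dt+\int\frac{\theta^+\sigma^2}{1-\pi}\,dt
\]
is a local martingale with an integrable lower bound on each $[0,\rho_n]$. It is a supermartingale, and since $k\ge1$ we get
\[
\cG_0(a,\pi)\le-\E^a\int_0^\rho\Big[\frac{\theta^+\sigma^2}{1-\pi}+\ind_{\theta\le0}\big(\pi a^++(1-\pi)a^-\big)\Big]dt .
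\]
The left side is nonnegative, because not trading is admissible. As $\sigma>0$ and $0<\pi<1$, we obtain $a^0=0$. From now on we write $a=a^1$, so that $a>0$.

\emph{Step 2: the continuation gain of type $1$.} Let
\[
J_t=\E^a\Big[\int_t^\rho(1-\pi_s)a_sds\,\Big|\,\cH_t\Big].
\]
By \eqref{bayes}, $\pi_tJ_t=\E^{\bar a}[\int_t^\rho\sigma_sds\,|\,\cH_t]$. So Lemma \ref{bound} gives
\begin{equation}\label{apriori}
0\le J\le G\,I(\pi)/\pi .
\end{equation}
Under $\Q^a$, the Kunita--Watanabe decomposition reads $dJ=-(1-\pi)a\,dt-\zeta\,dB+dN$, where $N$ is a local martingale orthogonal to $Y$. Put $c=(a\wedge1)\,\mathrm{sign}(1-\pi-\zeta)$. Take a stopping time $\vartheta\le\rho_n$ up to which $\int a\,dt$, $\int\zeta^2dt$, $\langle N\rangle$ and the stochastic exponential of $\int c\,dB$ are bounded. The rate $\tilde a=a+c\ind_{[0,\vartheta]}$ satisfies $0\le\tilde a\le2a$ and $\cE^{\tilde a}\le C\cE^a$. It is therefore admissible and pays no fee. Its gain is
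\[
\E^{\tilde a}\Big[\int_0^\vartheta(1-\pi)\tilde a\,dt+J_\vartheta\Big]=J_0+\E^{\tilde a}\int_0^\vartheta|1-\pi-\zeta|\,(a\wedge1)\,dt .
\]
Such times $\vartheta$ exhaust $[0,\rho)$, so the optimality of $a$ forces $\zeta=1-\pi$. Thus
\begin{equation}\label{dJ}
dJ=-(1-\pi)\,dY+dN .
\end{equation}

\emph{Step 3: a family of comparison processes.} For $\mu\in(0,1]$, define $\xi^\mu$ and $\beta^\mu$ by
\[
r(\xi^\mu)=\mu(1-\pi),\qquad \beta^\mu=G\pi a/f(\xi^\mu).
\]
Since $a^0=0$, the process $\psi=1/(1-\pi)$ satisfies $d\psi=\psi\pi a\,dY$. By \eqref{system} with $\chi=1$, we have $(1/r)'=f/r$ and $(1/r)''=-2b\,(1/r)'$. It\^o's formula gives
\begin{equation}\label{ximu}
d\xi^\mu=\frac{\beta^\mu}G\,dY+\frac{(\beta^\mu)^2}{G^2}\,b(\xi^\mu)\,dt .
\end{equation}
Let $D^\mu=J-GZ(\xi^\mu)/\mu=J-G(1-\pi)q(\xi^\mu)$. From \eqref{G}, \eqref{dJ}, \eqref{ximu} and $\cA Z=0$, we obtain
\begin{equation}\label{dD}
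dD^\mu=(\beta^\mu-1)(1-\pi)\Big[dY-\frac{(\beta^\mu+1)\,q(\xi^\mu)}{2G}\,dt\Big]+dN^\mu .
\end{equation}
Here $N^\mu$ is a local martingale orthogonal to $Y$, and it remains one when a drift is added to $Y$.

\emph{Step 4: the inequality $D^1_0\ge0$.} Let $\mu<1$. Then $\xi^\mu\ge r^{-1}(\mu)$, so $q(\xi^\mu)$ is bounded by a constant $C_\mu$. By Girsanov's theorem we may give $Y$ the bounded drift $q(\xi^\mu)/G$ on $[0,\rho_n]$. By \eqref{dD}, the drift of $D^\mu$ is then
\[
-(\beta^\mu-1)^2(1-\pi)\,q(\xi^\mu)/(2G)\le0 .
\]
Since $D^\mu\ge-C_\mu G$, it is a supermartingale, and $D^\mu_0\ge-C_\mu/n$. Let $n\to\infty$, and then $\mu\uparrow1$.

\emph{Step 5: conclusion.} Take $\mu=1$ and drop the superscript. Put
\[
A_t=\int_0^t\frac{\beta_s^2}{G_s^2}\,ds,\qquad \vartheta_n=\rho_n\wedge\inf\{t:A_t\ge n\}\wedge\inf\{t:\xi_t\le-n\},
\]
for $n$ large. These times increase to $\rho$, $\Q$-a.s. By Novikov's criterion there are consistent probabilities $\Q_n$, equivalent to $\Q$ on $\cH_{\vartheta_n}$, under which $Y$ has the drift $\beta q(\xi)/G$ up to $\vartheta_n$. We write $\E_n$ for their expectations.

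The ratio $I(H)/H$ is equivalent to $|x|$ at $-\infty$, by \eqref{tail}. At $+\infty$ it is at most $\sqrt{r/H}=O(e^{-x/4})$, because $f\to1/\sqrt2>1/2$. Hence \eqref{apriori} yields
\[
J\le CGe^{-\xi/4}.
\]
In particular $D$ is bounded on $[0,\vartheta_n]$, and \eqref{dD} gives
\begin{equation}\label{square}
D_0+\E_n\int_0^{\vartheta_n}\frac{(\beta_t-1)^2Z(\xi_t)}{2G_t}\,dt=\E_n[D_{\vartheta_n}]\le\E_n[J_{\vartheta_n}].
\end{equation}
Under $\Q_n$ we have $d\langle\xi\rangle=dA$, and the drift term of $\xi$ is $\frac12(q+f)(\xi)\,dA$. Since $\frac12(q+f)>1/\sqrt2>\frac12+\frac15$, the process $X=\exp(-\xi+A/5)$ is a supermartingale. At time $\vartheta_n$ we have $G=1/n$, or $A=n$, or $\xi=-n$. Treating these three cases in turn, we get
\[
\E_n[J_{\vartheta_n}]\le C\big(n^{-1}+e^{-n/20}\big)\,\E_n\big[X_{\vartheta_n}^{1/4}\big]+Ce^{-3n/4}\,\E_n[X_{\vartheta_n}]\longrightarrow0 .
\]
The integral term in \eqref{square} is nonnegative and nondecreasing in $n$, and $D_0\ge0$. So this term vanishes for all $n$, and $\beta=1$ a.e. Equation \eqref{ximu} is then \eqref{xi}, whose solution is unique. Thus $\pi=H(\xi)$ and $a=f(\xi)/(GH(\xi))$, as claimed.
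\end{proof}

\subsection{A default time with a density}\label{sec:diffuse}

We now drop Assumption \ref{ass}. Suppose that $\Lambda$ is deterministic and that there are no public news, so that the insider knows $\tau$. The asset is the bond paying $\ind_{\tau>T}$. We assume that $p=\PP(\tau>T)\in(0,1)$, that $\tau$ has a continuous density $g$ on $[0,T]$, and that
\[
m(t)=\PP(t<\tau\le T)>0\quad\text{for }t<T .
\]
This includes the exponential law used in the numerical part of \cite{HJ}.

The regulator now forbids \emph{all} sales, so strategies satisfy $a\ge0$. The price is a functional $\pi_t\in[0,1]$ of the past order flow before default, and is zero afterwards. The gain is $\E^a\int_0^T(1-\pi_t)a_tdt$ if $\tau>T$, and $-\E^a\int_0^\tau\pi_ta_tdt$ otherwise. Each integrand has a constant sign, so we need no condition on the volume. An insider with $\tau\le T$ does best by not trading. If the others use the strategy $a$, Bayes' formula becomes
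\begin{equation}\label{bayes2}
\pi_t=\frac{p\,\cE^a_t}{p\,\cE^a_t+m(t)} .
\end{equation}
We put $R(t)=\big(2\int_t^Tm^2\big)^{1/2}$.

\begin{Thm}\label{diffuse}
In this setting there is an equilibrium in which the insider does not trade if $\tau\le T$, and buys at a positive rate if $\tau>T$. Her unconditional expected gain lies between $pR(0)$ and $R(0)$. For the market, the default has the intensity $(1-\pi_t)g(t)/m(t)$ on $[0,T)$. A default before maturity is therefore totally inaccessible, and the price jumps from $\pi_\tau>0$ to zero.
\end{Thm}

\begin{proof}
Let $\kappa(t,u)=m(t)/(m(t)+u)$. We first construct a $C^{1,2}$ solution on $[0,T)\times(0,\infty)$ of
\begin{equation}\label{pde}
u_t+\tfrac12\kappa(t,u)^2u_{zz}=0,\qquad \frac{R(t)}z-m(t)\le u\le\frac{R(t)}z,\qquad u>0,\quad u_z<0 .
\end{equation}
We use the classical theory of uniformly parabolic quasilinear equations \cite[Chapter V]{LSU}. On a rectangle, Lipschitz Dirichlet data give a solution which is continuous up to the boundary and $C^{1,2}$ inside. Locally bounded families of solutions satisfy uniform interior H\"older estimates for $u$, $u_t$, $u_z$ and $u_{zz}$. The equation can also be written
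\[
\partial_t(m+u)^3+\tfrac32m^2u_{zz}=3m'(m+u)^2 .
\]
This is a backward fast diffusion equation with a locally Lipschitz source, so the comparison principle holds on rectangles.

For $N$ large, let $u_N$ be the solution on $[0,T-1/N]\times[1/N,N]$ with terminal and lateral data $R(t)(1/z-1/N)$. These data are nonnegative, and the equation is uniformly parabolic on their range. Since $RR'=-m^2$ and $m'\le0$, the function $R/z$ is a supersolution and $R/z-m$ is a subsolution. The data lie between them, because $R\le\sqrt{2T}\,m$. Hence so does $u_N$. As $R$ is decreasing, comparison with constants gives
\[
u_N(t,N)=0\le u_N(t,z)\le u_N(t,1/N).
\]
Comparison with translates then shows that $u_N$ is nonincreasing in $z$. A subsequence converges in $C^{1,2}_{\rm loc}$ to a solution $u\ge0$, with $u_z\le0$, which satisfies the two-sided bound in \eqref{pde}. This bound shows that $u(t,\cdot)$ is never constant. The strong maximum principle, applied to $u$ and to $u_z$, gives the strict inequalities.

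Choose $z_0$ with $u(0,z_0)=p$. Since $p+m(0)=1$, we have $R(0)\le z_0\le R(0)/p$. Under the Wiener measure, solve
\[
dJ_t=-\kappa\big(t,u(t,J_t)\big)\,dY_t,\qquad J_0=z_0 .
\]
The coefficient is locally Lipschitz, and by \eqref{pde} its absolute value is at most $m(t)J_t/R(t)$. Hence $J$ is positive on $[0,T)$, and $\sup_{s\le t}1/J_s$ is integrable for $t<T$. By \eqref{pde}, $u(t,J_t)$ is a positive local martingale bounded by $R(t)/J_t$. It is thus a martingale, and it equals $p\,\cE^a_t$ with $a=-\kappa u_z/u>0$. Define $\pi$ by \eqref{bayes2}. Then $dJ=-(1-\pi)dY$.

For any strategy $\tilde a\ge0$ and any $t<T$, the last identity gives
\[
\E^{\tilde a}\int_0^t(1-\pi_s)\tilde a_sds=z_0-\E^{\tilde a}[J_t]\le z_0 .
\]
For $\tilde a=a$ we have $\E^a[J_t]=\E[u(t,J_t)J_t]/p\le R(t)/p$, which tends to $0$ as $t\uparrow T$. So $a$ is optimal, and the unconditional expected gain is $pz_0$.

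Finally, consider the joint law of $\tau$ and of the path of $Y$ up to $t$. With respect to the Wiener measure, its density is $p\,\cE^a_t+m(t)$ on $\{\tau>t\}$ and $g(t)dt$ on $\{\tau\in dt\}$. The intensity is the ratio $g(t)/(p\,\cE^a_t+m(t))=(1-\pi_t)g(t)/m(t)$.
\end{proof}

\section{Illustrations}

We return to Assumption \ref{ass} and to the equilibrium of Theorem \ref{existence}. Equation \eqref{cubic} can be written
\[
k=\frac{(1-r_k)^2(2+r_k)}{2+r_k^3}.
\]
The threshold depends neither on the hazard process nor on the prior. A myopic insider with bad news would sell whenever $\pi_t>k$. The strategic insider sells only when $\pi_t\ge1-r_k$, and $1-r_k\sim\sqrt k$ as $k\to0$. For instance, a fee of about $1\%$ stops short sales whenever $\pi_t<0.1$, and the fee $k=5/17$ stops them whenever $\pi_t<1/2$.

The rate expected by the market is $\bar a=(\chi f)(\xi)/G$. So the insider is inconspicuous exactly when both types trade. Elsewhere the market expects purchases and reads their absence as bad news, as in \cite{DV}. The next result shows that purchases alone can reveal the barrier.

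\begin{Pro}
Let $k\in[0,\infty]$. Suppose that $\tau_0\wedge T$ is deterministic, or that $\Lambda$ has an intensity with $0<\underline\lambda\le\lambda_t\le\overline\lambda$ for two constants. Then, for almost every public scenario with $V^1>V^0$, the mean square error $\E^{\bar a}[\pi_t(1-\pi_t)\,|\,\F_T]$ of the market's belief tends to $0$ as $t\uparrow\rho$.
\end{Pro}

\begin{proof}
Under $\Q$ we have $\rho=\tau_0\wedge T$. In the second case, for $t<\rho$,
\[
\rho-t\le\frac{l_0-\Lambda_t}{\underline\lambda}\wedge(T-t)\le\frac{\overline\lambda}{\underline\lambda}\,(\rho-t),
\]
and the middle term is $\F_t$-measurable. So in both cases \eqref{G} gives $G_t^2\le C(\rho-t)$, and $\int_0^\rho G^{-2}dt=\infty$. Fix the public scenario. In the clock $\int G^{-2}dt$, the error decreases at the rate $\E^{\bar a}[H'(\xi)^2|\F_T]$. This rate is integrable on $[0,\infty)$, so it tends to $0$ along a sequence. Since $H'$ is continuous and positive, $|\xi|\to\infty$ in probability along this sequence. The error is monotone, and hence tends to $0$.
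\end{proof}

We turn to the gain. Before $L$ is drawn, the insider expects $w_0G_0\Gamma_k(p)$ net of fees, where $\Gamma_k(p)=(HZ+rU)(\xi_0)$. The factor $w_0G_0$ does not depend on the regulation.

\begin{Pro}\label{welfare}
One has $\Gamma_k\le\Gamma_0=I$ for every $k$, and $\Gamma_k(p)>\sqrt2\,p(1-p)$ for $k\ge1$. As $p\to0$, $\Gamma_k(p)\sim I(p)$ for every $k$. As $\varepsilon=1-p\to0$,
\[
\Gamma_k(p)\sim(1-k)\,\varepsilon\sqrt{2\log(1/\varepsilon)}\quad\text{if }k<1,\qquad\Gamma_k(p)\sim\sqrt2\,\varepsilon\quad\text{if }k\ge1 .
\]
\end{Pro}

\begin{proof}
By \eqref{gain} and \eqref{bayes}, the expected gain before fees is $w_0\E^{\bar a}\int_0^\rho\sigma_tdt$. So $\Gamma_k\le I$ by Lemma \ref{bound}. For $k=0$ we have $H=\Phi$, $Z=\varphi-x(1-\Phi)$ and $U=\varphi+x\Phi$, which gives $\Gamma_0=I$. For $k\ge1$ we have $\Gamma_k(p)=p(1-p)q(\xi_0)$, where $q>\sqrt2$ and $q(+\infty)=\sqrt2$.

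As $x\to-\infty$, \eqref{tail} gives $HZ\sim H\sqrt{2\log(1/H)}$ and $U\le\int_{-\infty}^xH=o(H)$. If $k<1$ and $x\to+\infty$, then $Z=o(r)$, $U\sim(1-k)x$ and $x\sim\sqrt{2\log(1/r)}$. The equivalents follow.
\end{proof}

The ban is thus effective when bad news is very unlikely: it divides the gain by a factor equivalent to $\sqrt{\log(1/\varepsilon)}$. At $p=1/2$ it leaves $\Gamma_\infty>0.353$, against $\Gamma_0<0.399$, a reduction of less than $12\%$. The reason is that it helps the insider with good news. At $p=1/2$ her gain, in units of $w_0G_0$, rises from less than $0.399$ to more than $0.707$.

\begin{Rem}
Under the ban, Theorem \ref{existence} also gives an equilibrium when the insider is present only with probability $\omega\in(0,1)$, independently of everything else. Such uncertainty has been studied without short-selling constraints in \cite{Li,BCL}. Let $\pi'$ be the belief of Theorem \ref{existence} for the prior $\omega p$, and put $\pi_*=(1-\omega)p/(1-\omega p)$. An absent insider and an insider of type $0$ produce the same order flow, so the market's belief is $\pi_*+(1-\pi_*)\pi'$. The gain of type $1$ is multiplied by $1-\pi_*$. The gain of type $0$ is multiplied by the same factor and reduced by $\pi_*\E^a\int_0^\rho a_tdt\ge0$. Both strategies therefore remain optimal. At a default before maturity with $L=l_0$, the price falls by at least $\pi_*w_{\tau_0}$.
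\end{Rem}

\end{document}
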